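\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\LQA}{\mathcal{L}_{\mathsf{QA}}}
\newcommand{\SQA}{\mathcal{S}_{\mathsf{QA}}}
\newcommand{\SP}{\mathcal{S}_{\mathsf{P}}}
\newcommand{\num}{\mathbb{Z}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\defs}{\triangleq}
\newcommand{\disj}{\parallel}
\newcommand{\Un}{\mathit{un}}
\newcommand{\Size}{\mathit{size}}
\newcommand{\Pfun}{\mathit{pfun}}
\newcommand{\Ifun}{\mathit{ipfun}}
\newcommand{\Arr}{\mathit{arr}}
\newcommand{\Sorted}{\mathit{sorted}}
\newcommand{\Bij}{\mathit{bij}}
\newcommand{\Mul}{\mathit{mul}}
\newcommand{\Pos}{\mathit{pos}}
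\newcommand{\Fit}{\mathit{Fit}}
\newcommand{\Lin}{\mathit{Lin}}
\newcommand{\Real}{\mathit{Real}}
\newcommand{\false}{\mathit{false}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}

\title{Reasoning about Arrays Encoded as Sets: Undecidability,\\
and Three Decidable Fragments over Integer Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristi\'a and Rossi represent arrays by finite sets of pairs in a language,
$\LQA$, with cardinality and restricted universal quantifiers. Their main
theorem says that a certain solver decides $\LQA$. We show that this theorem is
false. The published algorithm rejects a satisfiable formula with three
conjuncts. Moreover, with the meaning that its authors give to the array
constraints, $\LQA$ expresses multiplication, so no algorithm decides it. We
then give a short proof of a weaker theorem. Over finite sets of integer pairs,
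satisfiability is decidable in each of three cases: (1) the cardinalities
mentioned have constant bounds; (2) only functions are counted, and quantified
indexes meet other quantified variables only in index guards $i\le j$ and $i=j$;
(3) quantified values occur only in equalities and disequalities. Allowing the
quantifiers of cases (2) and (3) together is already undecidable.
\end{abstract}

\section{INTRODUCTION}\label{intro}

Take the array $A=[4,2,3,7,5,6]$, indexed from $1$. It lists the integers from
$2$ to $7$ once each, so the displacements $A(i)-i$ add up to $6$. Two of the
displacements equal $3$ and the others are zero. Thus $A$ is a certificate that
$6=3\cdot 2$.

Such certificates matter for the language $\LQA$ of Cristi\'a and Rossi
\cite{CR}. There an array is a set of ordered pairs, and its properties are
written with set operations, cardinality and restricted universal quantifiers
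(RUQ). The main theorem of \cite{CR}, stated as Theorems 5.6 and 5.8, is that a
solver called $\SQA$ is a decision procedure for $\LQA$. The language has no
operator for summing an array, and it forbids arithmetic on quantified
variables. Even so, sortedness, injectivity and cardinality suffice to describe
the certificate above, and this brings in Hilbert's tenth problem.

Consequently the main theorem of \cite{CR} has no proof at full strength, simple
or otherwise. What we offer is a refutation, followed by a short proof of
decidability under restrictions. When data are integers, the restricted theorem
still covers the operator library of \cite{CR}, its encodings of the examples of
Bradley, Manna and Sipma \cite{BMS}, and the two applications that it displays.

No lemma of \cite{CR} is assumed. We use three classical facts.
\begin{itemize}
\item \emph{Hilbert's tenth problem} \cite{Mat}. No algorithm decides whether a
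polynomial with integer coefficients has a zero in the positive integers.
\item \emph{Presburger's theorem} \cite{Pre}. The first-order theory of
$(\num,0,1,+,<)$ is decidable.
\item \emph{Dickson's lemma} \cite{Dic}. Every infinite sequence
$d^1,d^2,\dots$ in $\nat^m$ has $k<l$ with $d^k\le d^l$ coordinatewise.
\end{itemize}

\paragraph{Contributions of the paper.}
\begin{enumerate}
\item On the negative side, $\LQA$ is undecidable when its array constraints
mean what \cite{CR} says they mean (Theorem~\ref{t:undec}), and the published
$\SQA$ gives a wrong answer on a small formula (Theorem~\ref{t:wrong}).
\item On the positive side, the bounded, guarded and equational fragments of
Definition~\ref{d:frag}, whose sets consist of integer pairs, are decidable
(Corollary~\ref{c:dec}). The last two rest on one copying lemma, and they cannot
be merged (Corollary~\ref{c:sharp}).
\end{enumerate}

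\paragraph{Structure of the paper.}
Section~\ref{language} fixes the language and the fragments.
Sections~\ref{mult} and~\ref{wrong} contain the negative results.
Section~\ref{solver} describes a solver for the fragments, and
Section~\ref{proofs} proves it correct. Section~\ref{apps} places the examples
of \cite{CR} in the fragments. Sections~\ref{related} and~\ref{final} discuss
earlier work and what is left unsettled.

\section{$\LQA$ AND THREE OF ITS FRAGMENTS}\label{language}

\subsection{Syntax and semantics}

We recall what we need from \cite[Sections 2 and 3]{CR}. Sets are finite.
Formulas are built with $\land$ and $\lor$ from linear integer constraints, set
constraints and RUQ. The set constraints include $=$, $\ne$, $\in$, $\notin$ and
\[
\Un(X,Y,Z):\ X\cup Y=Z,\qquad X\disj Y:\ X\cap Y=\emptyset,\qquad
\Size(X,n):\ |X|=n.
\]
A RUQ has the form $(\forall x\in X:\phi)$ or $(\forall (i,v)\in X:\phi)$, and
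RUQ may be nested. The innermost body may combine comparisons $=$, $\ne$, $<$ by
$\land$ and $\lor$. A bound variable may not occur inside a compound integer
term. We write $X\subseteq Y$ for $\Un(X,Y,Y)$ and $t\le t'$ for
$t<t'\lor t=t'$. The following definitions are those of \cite{CR}, with
implications written as disjunctions:
\begin{align*}
\Pfun(A) &\defs (\forall (i,v),(j,w)\in A: i\ne j\lor v=w),\\
\Ifun(A) &\defs \Pfun(A)\land(\forall (i,v),(j,w)\in A: i=j\lor v\ne w),\\
\Sorted(A) &\defs (\forall (i,v),(j,w)\in A: j<i\lor v\le w),\\
\Arr(A,n) &\defs \Pfun(A)\land\Size(A,n)\land(\forall (i,v)\in A: 1\le i\le n).
\end{align*}

\begin{remark}[Meaning of the array constraints]\label{r:meaning}
We read these constraints as \cite[Table 1 and Section 3]{CR} does. Thus
$\Arr(A,n)$ says that $A$ is a function with domain $[1,n]$. This involves two
conventions. First, $A$ contains only pairs, which \cite{CR} expresses by a
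constraint $\mathit{rel}(A)$ that we leave implicit. Second, a RUQ that puts a
component between two integer bounds makes that component an integer. Without
these conventions $\Arr$ would not describe arrays.
\end{remark}

\subsection{The fragments}

\begin{definition}[Flat conjunctions]\label{d:flat}
Free integer variables are called \emph{parameters}. A \emph{flat conjunction}
is a conjunction of
\begin{itemize}
\item linear constraints on the parameters;
\item constraints $\Un(X,Y,Z)$, $X\disj Y$ and $\Size(X,a)$, where $X,Y,Z$ are
set variables and $a$ is a parameter;
\item RUQ $(\forall (i_1,v_1)\in X_1,\dots,(i_q,v_q)\in X_q:\phi)$, where the
$X_k$ are set variables and $\phi$ is built with $\land$ and $\lor$ from atoms
$t=t'$, $t\ne t'$, $t<t'$ whose sides are bound variables or parameters.
\end{itemize}
Its set variables range over the finite subsets of $\num^2$. The first component
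of a pair is its \emph{index} and the second is its \emph{value}. A set variable
is \emph{counted} if it occurs in a $\Size$ constraint.
\end{definition}

\begin{definition}[Fragments]\label{d:frag}
A RUQ is \emph{guarded} if every atom comparing a bound index with a bound
variable is $i<j$ or $i\ne j$, where both $i$ and $j$ are bound indexes. These
atoms are the negations of the guards $j\le i$ and $i=j$. A RUQ is
\emph{equational} if no bound value occurs in an atom $t<t'$. A flat conjunction
is
\begin{enumerate}
\item \emph{bounded} if the size of each counted set is fixed or bounded above
by a numeral in some conjunct;
\item \emph{guarded} if all its RUQ are guarded and $\Pfun(X)$ is a conjunct for
each counted $X$;
\item \emph{equational} if all its RUQ are equational.
\end{enumerate}
\end{definition}

\begin{example}
The RUQ in $\Pfun$ and $\Arr$ are both guarded and equational. The one in
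$\Sorted$ is only guarded. The one that $\Ifun$ adds to $\Pfun$ is only
equational.
\end{example}

\begin{remark}[Other constraints]\label{r:other}
Over integer pairs, the remaining constructs reduce to disjunctions of flat
conjunctions. Numerals and linear terms are named by fresh parameters, and pairs
are compared componentwise. The constraint $X=\emptyset$ is $X\disj X$, the
constraint $X=Y$ is $\Un(X,X,Y)$, and $X=\{(a,b)\}$ is
\[
\Pfun(X)\land\Size(X,1)\land(\forall (i,v)\in X: i=a\land v=b).
\]
Insertion, membership and non-membership are union, inclusion and disjointness
with a singleton. Finally, $X\ne Y$ says that some pair of fresh parameters lies
in exactly one of the two sets. Every RUQ introduced here is both guarded and
equational, and every new counted set is a function of size $1$.
\end{remark}

\section{EXPRESSING MULTIPLICATION IN $\LQA$}\label{mult}

Define
\[
\Bij(A,n,k)\defs\Arr(A,n)\land\Ifun(A)\land
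(\forall (i,v)\in A: k<v\land v<k+n+1).
\]
The term $k+n+1$ contains no bound variable, so this is an $\LQA$ formula. It
says that $A$ is an injection, hence a bijection, from $[1,n]$ to $[k+1,k+n]$.
If $A$ is also sorted, then $A(i)=i+k$ for all $i$. Now put
\begin{align*}
\Mul(x,y,z)\defs{}& \Bij(A,z,1)\land\Bij(B,z,0)\land\Sorted(B)
   \land\Bij(C,z,x)\land\Sorted(C)\\
 &\land\Un(R,S,A)\land R\subseteq B\land S\subseteq C\land\Size(S,y),
\end{align*}
where $A,B,C,R,S$ are fresh set variables.

\begin{lemma}[Multiplication]\label{l:mul}
For positive integers $x,y,z$, the formula $\Mul(x,y,z)$ is satisfiable iff
$z=xy$.
\end{lemma}

\begin{proof}
Given a solution, add up $v-i$ over all $(i,v)\in A$. Since $A$ is a bijection
from $[1,z]$ to $[2,z+1]$, the sum is $z$. Since $B(i)=i$ and $C(i)=i+x$, each
pair of $R$ contributes $0$ and each of the $y$ pairs of $S$ contributes $x$.
Hence $z=xy$.

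Conversely, let $z=xy$. Define $B(i)=i$ and $C(i)=i+x$ on $[1,z]$, and let
$I=\{1,1+x,\dots,1+(y-1)x\}$. Let $S$ be the restriction of $C$ to $I$, let $R$
be the restriction of $B$ to $[1,z]\setminus I$, and let $A=R\cup S$. Then $A$
maps $I$ onto $(I\setminus\{1\})\cup\{z+1\}$ and fixes the other indexes. So it
is a bijection from $[1,z]$ to $[2,z+1]$, and $|S|=y$.
\end{proof}

\begin{theorem}[Undecidability]\label{t:undec}
With the array constraints read as in Remark~\ref{r:meaning}, satisfiability of
$\LQA$ formulas is undecidable.
\end{theorem}

\begin{proof}
Take a polynomial equation in positive integer unknowns. Naming products by
fresh positive unknowns turns it into one linear equation together with
equations $z=xy$. Replace each of the latter by $\Mul(x,y,z)$, and add $0<u$ for
each unknown $u$. By Lemma~\ref{l:mul}, the resulting formula is satisfiable iff
the equation has a solution. So a decision procedure for $\LQA$ would solve
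Hilbert's tenth problem.
\end{proof}

\begin{corollary}\label{c:sharp}
Satisfiability is undecidable for flat conjunctions in which each RUQ is guarded
or equational and $\Pfun(X)$ is a conjunct for each counted $X$.
\end{corollary}

\begin{proof}
The sets in Lemma~\ref{l:mul} consist of integer pairs. The RUQ of $\Mul$ that
express injectivity are equational, and all the others are guarded. Adding
$\Pfun(S)$ changes nothing, because $S\subseteq C$.
\end{proof}

\section{$\SQA$ IS NOT A DECISION PROCEDURE}\label{wrong}

The error in \cite{CR} can be located without Theorem~\ref{t:undec} or
Remark~\ref{r:meaning}. The solver $\SQA$ first rewrites its input. If $\Size$
constraints and RUQ remain, it computes the least sum $\mathit{Min}$ of the
cardinalities that the integer, $\Un$, $\disj$ and $\Size$ constraints allow. It
tries the assignments of cardinalities with sum $\mathit{Min}$, and it returns
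$\false$ if they all fail.

\begin{theorem}[A wrong answer]\label{t:wrong}
$\SQA$, as given by Algorithms 1 and 2 of \cite{CR}, returns $\false$ on the
satisfiable formula
\begin{equation}\label{e:cex1}
\Size(E,n)\land 0<n\land(\forall x\in E: 1<n).
\end{equation}
Hence Lemma 5.5 and Theorem 5.6(1) of \cite{CR} are false.
\end{theorem}

\begin{proof}
A solution is $E=\{1,2\}$, $n=2$. Since $E$ and $n$ are variables, rewriting
leaves the $\Size$ constraint and the RUQ untouched. Then $\mathit{Min}=1$, so
only $n=1$ is tried. This makes $E$ a singleton, and the RUQ yields $1<1$, which
fails.
\end{proof}

\begin{remark}
The proof of \cite[Lemma 5.5]{CR} assumes that every solution arises from one of
the candidates tried by adding elements, while the bodies of the RUQ stay the
same. In \eqref{e:cex1} the body changes with the cardinality. The other half of
the assumption fails too. For
\[
\Size(E,m)\land\Size(F,n)\land m+2*n=2\land(\forall x\in F: x\ne x)
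\]
we have $\mathit{Min}=1$. The only candidate that meets the equation is
$(m,n)=(0,1)$, whereas every solution has $(m,n)=(2,0)$. These statements
concern the published algorithm; we have not run its implementation.
\end{remark}

\section{$\SP$, A SOLVER FOR THE FRAGMENTS}\label{solver}

Write a flat conjunction with parameters $\bar a=(a_1,\dots,a_r)$ as
\[
\Phi\;=\;\Lambda(\bar a)\ \land\ \bigwedge_{X\in\CC}\Size(X,a_X)\ \land\ \Psi .
\]
Here $\Lambda$ holds the linear constraints, $\CC$ is the set of counted
variables, and $\Psi$ holds the $\Un$ and $\disj$ constraints and the RUQ. A
second $\Size$ constraint on the same set is replaced by an equation in
$\Lambda$.

\subsection{Small solutions}

\begin{lemma}[Deletion]\label{l:del}
A solution of $\Psi$ remains a solution when all its sets are intersected with
the same $U\subseteq\num^2$.
\end{lemma}

\begin{proof}
Intersection with $U$ commutes with union, preserves disjointness, and only
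removes instances of each RUQ.
\end{proof}

In particular, we may discard every pair that lies in no counted set. This
changes no counted set.

For a given number $N$, the valuations whose sets contain at most $N$ pairs
altogether can be described in Presburger arithmetic. Choose $M\le N$, represent
$M$ distinct pairs by $2M$ integer variables, and choose a table saying which
pair belongs to which set. There are finitely many choices. For each of them,
every $\Un$ and $\disj$ constraint has a truth value, every set has a known
size, and every RUQ is a finite conjunction of instances of its body. We call
this \emph{expansion up to $N$}.

\subsection{Profiles}\label{profiles}

In this subsection $\Psi$ contains $\Pfun(X)$ for each $X\in\CC$.

\begin{definition}[Positions, types and profiles]
The \emph{position} of an integer $i$ is
\[
\Pos_{\bar a}(i)=(\sgn(i-a_1),\dots,\sgn(i-a_r)).
\]
A \emph{type} is a pair $(p,\DD)$ with $p\in\{-1,0,1\}^r$ and
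$\emptyset\ne\DD\subseteq\CC$. Let $T$ be the finite set of types. Under a
valuation, $i$ has type $(p,\DD)$ if its position is $p$ and $\DD$ consists of
the counted sets whose domain contains $i$. An integer outside all these domains
has no type. The \emph{profile} of the valuation is the vector in $\nat^T$ that
counts the integers of each type.
\end{definition}

Each coordinate of $\Pos_{\bar a}(i)$ is nondecreasing in $i$, so the integers
with a given position form an interval, possibly empty or unbounded. For
$n\in\nat^T$ let $n_p=\sum_\DD n_{p,\DD}$. The Presburger formula
\[
\Fit(\bar a,n)\defs\bigwedge_p\Bigl(n_p=0\ \lor\
\exists u\,\bigl(\Pos_{\bar a}(u)=p\land\Pos_{\bar a}(u+n_p-1)=p\bigr)\Bigr)
\]
says that, for each $p$, at least $n_p$ integers have position $p$. Put
\[
\Lin(\bar a,n)\defs\Lambda(\bar a)\land n\ge 0\land\Fit(\bar a,n)\land
\bigwedge_{X\in\CC}\Bigl(a_X=\sum_{(p,\DD)\in T,\ X\in\DD}n_{p,\DD}\Bigr).
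\]

For a \emph{fixed} $d\in\nat^T$, let $\Real_d(\bar a)$ say that $\Psi$ has a
solution with parameters $\bar a$ and profile $d$. This is also a Presburger
formula, and it is computable from $d$. Indeed, after discarding the pairs
outside the counted sets, such a solution has at most
$N=|\CC|\sum_{\tau}d_\tau$ pairs. In the expansion up to $N$, the profile is
determined by the table and by comparisons among the indexes and parameters.

Every valuation satisfies $\Fit$ with its own profile, and a function has the
same size as its domain. Therefore
\begin{equation}\label{e:split}
\Phi\text{ has a solution with parameters $\bar a$ and profile $d$}
\iff \Lin(\bar a,d)\land\Real_d(\bar a).
\end{equation}

\subsection{Counted relations}\label{relations}

An equational conjunction $\Phi$ may count sets that are not functions. We
replace it by a formula $\Phi'$ that counts only functions. Let $q\ge1$ bound
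the number of quantified pairs in each RUQ of $\Phi$, and let $K=2q+r$. For each
nonempty set $J$ of set variables of $\Phi$, introduce fresh sets
$F_{J,1},\dots,F_{J,K}$ and fresh parameters $f_{J,1},\dots,f_{J,K},s_J$. The
formula $\Phi'$ is the conjunction of $\Lambda\land\Psi$ with the following
conditions.
\begin{itemize}
\item All the $F_{J,k}$ are pairwise disjoint, and
$\Pfun(F_{J,k})\land\Size(F_{J,k},f_{J,k})$ holds for each of them.
\item Each set variable $X$ of $\Phi$ is the union of the $F_{J,k}$ with
$X\in J$.
\item For each $X\in\CC$ we have
$a_X=\sum_{J\ni X}\bigl(s_J+\sum_k f_{J,k}\bigr)$.
\item For each $J$, either $s_J=0$, or $s_J>0$ and some index lies in the
domains of all of $F_{J,1},\dots,F_{J,K}$.
\end{itemize}
The common index is expressed by $K$ memberships with fresh parameters. By
Remark~\ref{r:other}, $\Phi'$ becomes a disjunction of equational conjunctions
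that contain $\Pfun(X)$ for each of their counted sets $X$.

\subsection{The procedure}\label{procedure}

The solver $\SP$ acts according to the fragment of its input $\Phi$.

\paragraph{Bounded input.}
Expand $\Phi$ up to the sum of the bounds on the counted sets, and test the
result for satisfiability.

\paragraph{Guarded input.}
Test the satisfiability, in $\bar a$ and $n$, of
\begin{equation}\label{e:guarded}
\Lin(\bar a,n)\ \land\ \bigvee_{e\in\{0,1\}^T}
\Bigl(\Real_e(\bar a)\land\bigwedge_{\tau:\,e_\tau=0}n_\tau=0\Bigr).
\end{equation}

\paragraph{Equational input.}
Pass to the disjuncts of $\Phi'$. Split each of them into cases by adding to its
linear part one of $<$, $=$, $>$ between every two parameters. Accept if the
following loop accepts in some case. It starts with $\Theta=\Lin$, computed for
that case.
\begin{enumerate}
\item If $\Theta(\bar a,n)$ is unsatisfiable, reject. Otherwise pick a solution
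$(\bar b,d)$.
\item If $\Real_d(\bar b)$ holds, accept.
\item Replace $\Theta$ by $\Theta\land\bigvee_{\tau\in T}n_\tau<d_\tau$ and go
back to step 1.
\end{enumerate}

\section{$\SP$ IS A DECISION PROCEDURE FOR THE FRAGMENTS}\label{proofs}

\subsection{Soundness and completeness}

We first justify the replacement made in Section~\ref{relations}.

\begin{lemma}[Equisatisfiability]\label{l:rel}
An equational conjunction $\Phi$ is satisfiable iff $\Phi'$ is.
\end{lemma}

\begin{proof}
Under a valuation, let \emph{region} $J$ consist of the pairs that belong to the
sets in $J$ and to no other set of $\Phi$. A \emph{cell} consists of the pairs
of one region that have a given index.

Given a solution of $\Phi$, trim every cell with more than $K$ pairs to exactly
$K$ pairs. By Lemma~\ref{l:del}, $\Psi$ still holds. Let $s_J$ be the number of
pairs removed from region $J$. Number the pairs in each cell of that region, and
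put the $k$-th one into $F_{J,k}$. This gives a solution of $\Phi'$.

Conversely, in a solution of $\Phi'$ region $J$ is $\bigcup_kF_{J,k}$, and it
has a cell with $K$ pairs if $s_J>0$. To solve $\Phi$ we must add $s_J$ pairs to
each region $J$. So it suffices to show that a cell with at least $K$ pairs can
gain a pair while $\Psi$ stays true.

Let the cell lie in region $J$ and have index $i$. Take an integer $w$ different
from all parameters and from all components of the existing pairs, and add
$(i,w)$ to the sets in $J$. The $\Un$ and $\disj$ constraints hold because the
new pair belongs to the same sets as an old one. Consider an instance of a RUQ
that uses $(i,w)$. Its bound variables and the parameters of $\Phi$ denote at
most $K-1$ integers other than $w$. So the cell has an old pair $(i,v)$ with $v$
different from all of these. Replacing $(i,w)$ by $(i,v)$ gives an old instance,
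which is true. The replacement changes the truth of no atom, because bound
values occur only in equalities and disequalities.
\end{proof}

The next lemma is the core of the argument. It builds a new solution by copying,
in order, the contents of selected indexes of an old one. Say that $\bar a$ and
$\bar b$ are \emph{ordered alike} if $\sgn(a_k-a_l)=\sgn(b_k-b_l)$ for all
$k,l$.

\begin{lemma}[Copying]\label{l:copy}
In the setting of Section~\ref{profiles}, let $c,d\in\nat^T$ and suppose that
$\Real_c(\bar a)$ and $\Fit(\bar b,d)$ hold. Then $\Real_d(\bar b)$ holds in
each of these cases:
\begin{enumerate}
\item[\textup{(G)}] all RUQ are guarded, $\bar b=\bar a$, and $d_\tau=0$
whenever $c_\tau=0$;
\item[\textup{(E)}] all RUQ are equational, $\bar a$ and $\bar b$ are ordered
alike, and $d\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a solution of $\Psi$ with parameters $\bar a$ and profile $c$. Choose a
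list $i_1\le\dots\le i_N$ made of $d_\tau$ integers of type $\tau$ for each
$\tau\in T$. Repetitions are allowed in case (G) and avoided in case (E).

Entries with the same position form a run of the list. By $\Fit(\bar b,d)$, we
can assign to each run equally many integers, in strictly increasing order, that
have this position with respect to $\bar b$. We obtain $j_1,\dots,j_N$ with
\begin{equation}\label{e:pos}
\Pos_{\bar b}(j_k)=\Pos_{\bar a}(i_k)\qquad(1\le k\le N).
\end{equation}
Moreover $j_1<\dots<j_N$. Indeed, if $k<l$ lie in different runs, some
coordinate of $\Pos_{\bar b}(j_k)$ is smaller than that of $\Pos_{\bar b}(j_l)$,
which forces $j_k<j_l$.

In case (G) let $\pi$ be the identity of $\num$. In case (E) let $\pi$ be a
permutation of $\num$ with $\pi(a_m)=b_m$ and $\pi(i_k)=j_k$ for all $m,k$. It
exists because the tuples $(\bar a,i_1,\dots,i_N)$ and $(\bar b,j_1,\dots,j_N)$
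have the same equalities between their entries. For every set variable $X$ put
\[
X'=\{(j_k,\pi(v)) \mid 1\le k\le N,\ (i_k,v)\in X\}.
\]
Then $(j_k,\pi(v))\in X'$ iff $(i_k,v)\in X$. Hence the new sets satisfy the
$\Un$ and $\disj$ constraints. With parameters $\bar b$, each $j_k$ has the type
that $i_k$ had, and no other integer has a type. So the new profile is $d$.

An instance of a RUQ on new pairs $(j_k,\pi(v))$ corresponds to a true instance
on the old pairs $(i_k,v)$. The body has no negation, so it is enough to check
that true atoms stay true.
\begin{itemize}
\item An atom between two parameters stays true because $\bar a$ and $\bar b$
are ordered alike.
\item An atom between an index and a parameter stays true by \eqref{e:pos}.
\item If $i_k<i_l$, then $k<l$ and so $j_k<j_l$. Likewise $i_k\ne i_l$ gives
$j_k\ne j_l$.
\item In case (G), every other atom involves only values and parameters, and
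these are unchanged.
\item In case (E), every other atom is an equality or a disequality, and both of
its sides are moved by the bijection $\pi$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Soundness and completeness]\label{t:sound}
Let $\Phi$ be a bounded, guarded or equational flat conjunction. If $\SP$
accepts $\Phi$, then $\Phi$ is satisfiable. If $\SP$ rejects $\Phi$, then $\Phi$
is unsatisfiable.
\end{theorem}

\begin{proof}
\emph{Bounded input.} Discarding the pairs outside the counted sets turns any
solution into one that the expansion covers.

\emph{Guarded input.} Suppose that $\Phi$ has a solution with parameters
$\bar a$ and profile $n$. By \eqref{e:split}, $\Lin(\bar a,n)$ and
$\Real_n(\bar a)$ hold. Let $e_\tau=\min(n_\tau,1)$. Then $\Fit(\bar a,e)$
holds, so Lemma~\ref{l:copy}(G) gives $\Real_e(\bar a)$, and \eqref{e:guarded}
is satisfied. Conversely, suppose that $\bar a$, $n$ and $e$ satisfy
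\eqref{e:guarded}. The same lemma, with $c=e$ and $d=n$, gives
$\Real_n(\bar a)$. So $\Phi$ is satisfiable by \eqref{e:split}.

\emph{Equational input.} By Lemma~\ref{l:rel} it suffices to treat one case of
the split. Since $\Theta$ always implies $\Lin$, acceptance is correct by
\eqref{e:split}. For rejection, take a solution of this case, with parameters
$\bar a$ and profile $c$. We show that $\Theta(\bar a,c)$ holds throughout, so
that the loop cannot reject. It holds initially by \eqref{e:split}. Step 3 could
destroy it only if $d\le c$. But $\bar a$ and $\bar b$ satisfy the same linear
part, so they are ordered alike. Lemma~\ref{l:copy}(E) would then give
$\Real_d(\bar b)$, and step 3 would not have been reached.
\end{proof}

\subsection{Termination}

\begin{theorem}[Termination]\label{t:term}
$\SP$ terminates on every bounded, guarded or equational flat conjunction.
\end{theorem}

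\begin{proof}
Every test is a question of Presburger arithmetic, and the solution needed in
step 1 can be found by enumeration. Only the loop remains. Let $d^1,d^2,\dots$
be the vectors that it picks. Step 3 ensures that $d^k\le d^l$ fails whenever
$k<l$. By Dickson's lemma the sequence is finite.
\end{proof}

Theorems~\ref{t:sound} and~\ref{t:term} together give the positive result.

\begin{corollary}[Decidability]\label{c:dec}
Over finite sets of integer pairs, satisfiability is decidable for finite
disjunctions of flat conjunctions each of which is bounded, guarded or
equational.
\end{corollary}

\section{APPLICATIONS}\label{apps}

With integer indexes and values, Corollary~\ref{c:dec} applies to the following
formulas of \cite{CR}.

\paragraph{The operator library.}
No constraint in \cite[Table 1]{CR} compares a bound value by $<$. Hence
functions, injective functions, domain restriction and anti-restriction, arrays,
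reads, updates and the hashtable operations are all equational. They may be
combined freely with set operations, linear arithmetic and cardinalities of
arbitrary relations.

\paragraph{Verification conditions.}
The encodings in \cite[Table 2]{CR}, which include sorted and partitioned
arrays, give guarded conjunctions. So do the verification conditions for binary
search in \cite[Section 7.1]{CR}, with sortedness written as in that table. Here
a negated RUQ becomes memberships of fresh pairs together with linear
constraints. Array lengths may be variables.

\paragraph{Test case generation.}
The four test specifications in \cite[Section 7.2]{CR} use both $\Sorted$ and
$\Ifun$. All their cardinalities are numerals, so they are bounded.

\section{DISCUSSION AND RELATED WORK}\label{related}

The language and the encoding of arrays are due to Cristi\'a and Rossi
\cite{CR}. So is the plan of fixing cardinalities and then expanding the
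quantifiers, and Lemma~\ref{l:del} is the valid observation behind their
Lemma 5.5. Our loop differs in what it concludes from a failed candidate. It
discards only the profiles above that candidate, and only in a fragment where
Lemma~\ref{l:copy} justifies this. We know of no earlier refutation or
correction of their theorem.

Bradley, Manna and Sipma \cite{BMS} decide the array property fragment and show
that several of its extensions are undecidable. Strict comparison of quantified
indexes and a permutation predicate are among the extensions known to lose
decidability \cite[Chapter 11]{BM}. Theorem~\ref{t:undec} belongs to this family
of results. Reductions of Hilbert's tenth problem to fragments of set theory go
back to Cantone, Cutello and Policriti \cite{CCP}. The closest antecedent of
Lemma~\ref{l:mul} that we know is due to Raya \cite[Corollary 6]{Raya}, who
obtains $xy$ as the sum of an array with $y$ entries equal to $x$. We replace
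his summation operator by the displacement sum of a bijection. That device is
familiar from the average theorem for juggling patterns \cite{BEGW}.

Our guarded RUQ use the index guards of \cite{BMS}. Case (G) of
Lemma~\ref{l:copy} adapts the model construction of that paper, which fills an
array by repeating selected entries. Horbach, Voigt and Weidenbach \cite{HVW}
likewise use models that are uniform on intervals. Here the repetitions are
chosen so as to preserve cardinalities. Counting regions or types inside
Presburger arithmetic is standard for sets \cite{KR} and for arrays
\cite{AGP,RK}. Enlarging a big cell, as in Lemma~\ref{l:rel}, is an easy
relative of Ramsey's argument for universal sentences \cite{Ram}. Termination by
Dickson's lemma is the usual argument for well-structured systems \cite{ACJT}.

\section{FINAL REMARKS}\label{final}

The main theorem of \cite{CR} is false, and no change of solver can restore it
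while the array constraints keep their meaning. Corollary~\ref{c:dec} is
strictly weaker than that theorem, and Corollary~\ref{c:sharp} shows that its
guarded and equational quantifiers cannot be mixed freely. We do not claim that
the fragments are maximal. In particular, we have not treated uninterpreted
terms, nested sets, or guarded RUQ together with cardinalities of arbitrary
relations. We also give no complexity bound and no implementation.

\end{document}
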